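\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{MF}{Model Feature}[section]
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S.\arabic{slemma}}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\title{\bf Order Determination for Spiked Models without a Ridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the valley-cliff criterion of Zeng and Zhu (2019), which stabilises the ratios of consecutive eigenvalue gaps with a ridge, we ask how deep a false valley can be when the ridge is left out. For real Gaussian spiked population models we prove that, at every index beyond the spikes, the raw ratio falls below $t$ with probability at most $\{1-(1+2t)^{-2}\}^2$. This finite-sample bound is attained, and it does not depend on the dimension, the sample size, the noise level or the spikes. Its proof rests on a monotonicity property of the orthogonal spherical integral. As a consequence, the smallest raw ratio over the whole spectrum consistently locates a fixed number of supercritical spikes. A modified criterion, whose only parameter is an error level, recovers $q$ spikes at a distance of order $(q/n)^{1/3}$ from the phase transition. We also treat spiked Fisher matrices and, for complex or paired real observations, equal eigenvalues anywhere in an arbitrary covariance matrix.
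\end{abstract}

\section{Introduction}

Many dimension reduction procedures begin by deciding how many eigenvalues of a large matrix carry signal. In the spiked population model of Johnstone (2001), the $p\times p$ covariance matrix $\Sigma$ has eigenvalues
\begin{equation}\label{spiked}
\lambda_1\ge\cdots\ge\lambda_q>\lambda_{q+1}=\cdots=\lambda_p=\sigma^2>0,
\end{equation}
and the order $q$ is to be determined from $n$ observations. Put $m=\min(n,p)$, let $\hat\lambda_1>\cdots>\hat\lambda_m$ be the nonzero eigenvalues of the sample covariance matrix, and write
\[
\hat\delta_i=\hat\lambda_i-\hat\lambda_{i+1},\qquad \hat r_i=\hat\delta_{i+1}/\hat\delta_i .
\]
When the spikes are strong enough, $\hat r_q$ is small: the sequence of ratios has a valley at $q$.

For $p$ proportional to $n$, several methods use these gaps. Passemier and Yao (2014) compared $\hat\delta_i$ with a calibrated threshold. Onatski (2009) and Ding and Yang (2022) tested the order through $1/\hat r_i$ at a fixed number of indices, with critical values from the Tracy--Widom limit. Cavicchioli et al.\ (2016) used gap ratios to count dynamic factors. Zeng and Zhu (2019) observed that beyond the spikes $\hat r_i$ is of the unstable type $0/0$, and replaced it by $(\hat\delta_{i+1}/\sigma^2+c_n)/(\hat\delta_i/\sigma^2+c_n)$. Their estimator is the last index at which this ratio is below a threshold. It requires the ridge $c_n$, a value or estimate of $\sigma^2$, and a fixed upper bound on $q$. Diverging orders were studied by Hu et al.\ (2020) and Zeng and Zhu (2023). The guarantees in these papers are asymptotic.

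Less is known in finite samples. Interlacing bounds $\hat\lambda_{q+1}$ stochastically when $\sigma^2$ is known (Johnstone, 2001), but it does not bound a gap from below. Atas et al.\ (2013) approximated the law of the gap ratio in ensembles without spikes by a $3\times3$ calculation. The closest work in method is Choi, Taylor and Tibshirani (2017), from which we take the idea of conditioning on the other eigenvalues. Their rank test uses the noise variance. Beyond the first index, its exactness is proved under a data-dependent hypothesis on the sample singular vectors, rather than under the hypothesis of low rank.

In this paper we ask whether the ridge is needed. For Gaussian data it is not, and the answer has the following parts. First, in finite samples with $n\ne p$,
\begin{equation}\label{main}
\PP(\hat r_i\le t)\le\psi(t):=\{1-(1+2t)^{-2}\}^2\le16t^2,\qquad q<i\le m-2 .
\end{equation}
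For example, a gap fifteen times as large as the next one is significant at the $5\%$ level, whatever $n$, $p$, $\sigma^2$ and the spikes are. We know of no earlier bound of this kind. Second, the minimiser of $\hat r_i$ over the whole spectrum is consistent, with no tuning at all. Third, a modified criterion has exponentially small error near the phase transition, even when $q$ grows with $n$. Fourth, for complex or paired real observations, a deep valley certifies a gap in the population spectrum without any spiked structure.

Section~2 constructs the criterion and states the bound. Section~3 modifies the criterion so that it uses all the smaller eigenvalues. Section~4 contains three applications, and Section~5 discusses limitations. All proofs are in the supplementary materials that follow the references.

\section{Criterion construction and properties}

For a vector $x_1>\cdots>x_m$ with $m\ge3$, put $r_i=r_i(x)=(x_{i+1}-x_{i+2})/(x_i-x_{i+1})$. When an index $i$ is under discussion, we write
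\begin{equation}\label{coords}
x_i=\bar x+s,\qquad x_{i+1}=\bar x-s,\qquad d_l=|\bar x-x_l|\quad(l\ne i,i+1).
\end{equation}

\subsection{Motivation}

Consider first the eigenvalues of a Wishart matrix without spikes, with $n\neq p$. Hold $\bar x$ and the other eigenvalues fixed. The density of the half-gap $s$ is then proportional to
\[
s\,(\bar x^2-s^2)^{(|n-p|-1)/2}\prod_{l\ne i,i+1}(d_l^2-s^2)_+ .
\]
The noise level has disappeared because the trace is fixed. Every factor except $s$ is nonincreasing, so $s$ is stochastically smaller than a variable with density proportional to $s(d_{i+2}^2-s^2)_+$. Since $s/d_{i+2}=(1+2r_i)^{-1}$, this gives (\ref{main}) for $q=0$.

Spikes multiply the density by an integral over the orthogonal group. This factor \emph{increases} with $s$, so it works against the bound. We shall show that the repulsion from the $q$ leading eigenvalues always outweighs it.

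\subsection{Ridge-free criterion and its finite-sample validity}

The following structure covers both of our spiked models.

\begin{MF}\label{MF}
The vector $x_1>\cdots>x_m$ has entries in an open interval $I$ and a density proportional to
\[
F(x)\prod_{k}\omega(x_k)\prod_{k<l}(x_k-x_l),\qquad F(x)=\EE\exp\Big(\sum_{k=1}^m x_k\|W_k\|^2\Big)<\infty,
\]
where\\
(A1) $\omega$ is positive and log-concave on $I$;\\
(A2) $W_1^\top,\dots,W_m^\top$ are the rows of a random $m\times q$ matrix $W$, and $HW$ has the same law as $W$ for every orthogonal matrix $H$. For $q=0$ we put $F=1$.
\end{MF}

The main step is the following inequality.

\begin{prop}\label{key}
Assume (A2), and let $q<i<m$. With $\bar x$ and the $x_l$, $l\ne i,i+1$, held fixed, $F(x)$ is nondecreasing in $s$, whereas
\[
F(x)\prod_{k=1}^q\{(x_k-x_i)(x_k-x_{i+1})\}^{8/9}
\]
is nonincreasing in $s$, as long as $x$ remains ordered.
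\end{prop}

\begin{remark}\label{half}
For strong spikes, the dependence of $F$ on the trailing eigenvalues is classically approximated by the linkage factors $\prod_{k\le q<l}(x_k-x_l)^{-1/2}$ (James, 1969; Muirhead, 1982, Chapter 9). This suggests the exponent $1/2$, but with that exponent the proposition is false, already for $q=1$ and $m=3$. Our application needs an exponent of at most $1$ that works for all $q$ and $m$.
\end{remark}

For $0<\alpha<1$, define the ridge-free (RF) estimator
\begin{equation}\label{RF}
\hat q^{RF}=\max\Big\{1\le i\le m-2:\ \psi(r_i)\le\frac{\alpha}{i(i+1)}\Big\},\qquad\max\emptyset=0 .
\end{equation}
As in Zeng and Zhu (2019), we take the last valley, so equal spikes cannot stop the search early. Here the search covers the whole spectrum.

\begin{theorem}\label{T21}
Under Model Feature~\ref{MF}, $\PP(r_i\le t)\le\psi(t)$ for all $t>0$ and $q<i\le m-2$. Consequently, $\PP(\hat q^{RF}>q)\le\alpha/(q+1)$.
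\end{theorem}

\begin{remark}\label{sharp}
The function $\psi$ cannot be lowered at any $t$. Equality holds for $i=1$ in the Wishart model with $q=0$, $p=3$ and $n=4$.
\end{remark}

\section{Modification of the ridge-free criterion}

The bound $\psi$ uses the repulsion from $x_{i+2}$ only. In large dimensions, the repulsion from the remaining smaller eigenvalues is worth keeping. For $l\ge i+2$, define
\[
e_{il}=1+2\,\frac{x_{i+1}-x_l}{x_i-x_{i+1}}=\frac{d_l}{s},\qquad
h_i(y)=\prod_{l=i+2}^m\Big(1-\frac{y}{e_{il}^2}\Big)_+,\qquad
\pi_i=\frac{\int_1^\infty h_i(y)\,dy}{\int_0^\infty h_i(y)\,dy}.
\]
The integrated ridge-free (IRF) estimator $\hat q^{IRF}$ is defined by (\ref{RF}) with $\pi_i$ in place of $\psi(r_i)$. Both estimators depend only on $\alpha$ and on ratios of eigenvalue differences.

\begin{lemma}\label{L31}
For every $x_1>\cdots>x_m$ and $i\le m-2$:\\
(i) $\pi_i\le\psi(r_i)$, so that $\hat q^{IRF}\ge\hat q^{RF}$;\\
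(ii) $\pi_i\le\exp(-\sum_{l\ge i+2}e_{il}^{-2})$;\\
(iii) neither $r_i$ nor $\pi_i$ decreases when a strictly increasing concave function is applied to all the $x_k$.
\end{lemma}

\begin{theorem}\label{T31}
Under Model Feature~\ref{MF}, for $q<i\le m-2$ and $0\le a\le1$,
\[
\PP(\pi_i\le a\mid\bar x,\ x_l\text{ for }l\ne i,i+1)\le a .
\]
Consequently, $\PP(\hat q^{IRF}>q)\le\alpha/(q+1)$.
\end{theorem}

\begin{remark}
Here $q$ counts all spikes, including those at or below the phase transition. Thus both estimators are lower confidence bounds for $q$, of level at least $1-\alpha$, without any separation condition. Separation is needed only to exclude underestimation.
\end{remark}

\section{Applications to several models}

All observations in this section are independent, centred and Gaussian. In the two real models we assume $n\ne p$; if $n=p$, one observation can be discarded.

\medskip
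\textbf{Spiked population models}\quad Let the observations have covariance $\Sigma$ as in (\ref{spiked}), and apply the criteria to $x_k=\hat\lambda_k$.

\begin{theorem}\label{T41}
(a) Model Feature~\ref{MF} holds. In particular, so do (\ref{main}) and Theorems~\ref{T21} and~\ref{T31}.

(b) Let $K^{-1}\le p/n\le K$ and $q\ge1$, and suppose that
\begin{equation}\label{sep}
\lambda_q/\sigma^2\ge1+\sqrt{p/n}+\epsilon,\qquad0<\epsilon\le1 .
\end{equation}
There are $C,c>0$, depending only on $K$, such that $n\epsilon^3\ge C\{q+\log(1/\alpha)\}$ implies
\[
\PP(\hat q^{IRF}\ne q)\le\frac{\alpha}{q+1}+Ce^{-cn\epsilon^3}.
\]

(c) If $K$ and $q\ge1$ are fixed, (\ref{sep}) holds, $\alpha\to0$ and $\alpha(n\epsilon^3)^{4/3}\to\infty$, then $\PP(\hat q^{RF}=q)\to1$.
\end{theorem}

\begin{remark}
Part (b) places no condition on the largest spike or on multiplicities. For fixed $\epsilon$, it allows $q$ to be a small multiple of $n$ and $\alpha$ to be exponentially small. For fixed $q$, it reaches the scale $n^{-1/3}$ of the phase transition (Bloemendal and Vir\'ag, 2016).
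\end{remark}

For fixed supercritical spikes, which is the setting of Zeng and Zhu (2019), even $\alpha$ can be dropped.

\begin{theorem}\label{T42}
Let $p/n\to c_1\in(0,\infty)$. Let $q\ge1$ and $\lambda_1\ge\cdots\ge\lambda_q>\sigma^2(1+\sqrt{c_1})$ be fixed. Then
\[
\PP\Big(\operatorname*{arg\,min}_{1\le i\le m-2}\hat r_i=q\Big)\to1 .
\]
Moreover, $\pi_{q+1}$ converges in law to the uniform distribution on $(0,1)$.
\end{theorem}

\begin{remark}
The true valley is $O_p(n^{-2/3})$. By the quadratic bound (\ref{main}), the smallest of the $O(n)$ later ratios is at least of order $n^{-1/2}$. Equal spikes also produce ratios no smaller than this order. The second assertion shows that Theorem~\ref{T31} is asymptotically exact at the first noise index.
\end{remark}

\textbf{Spiked Fisher matrices}\quad Let $S_1$ and $S_2$ be independent sample covariance matrices from $n$ and $T>p$ observations with covariances $\Sigma_1$ and $\Sigma_2$. Suppose that $\Sigma_1\Sigma_2^{-1}$ has the spectrum (\ref{spiked}), with $\sigma^2$ unknown, and let $\hat\lambda_k$ be the nonzero eigenvalues of $S_1S_2^{-1}$. We apply the criteria to the values $-1/\hat\lambda_k$, whose gap ratios are $\hat r_i\hat\lambda_i/\hat\lambda_{i+2}$.

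\begin{theorem}\label{T43}
The unconditional bounds of Theorems~\ref{T21} and~\ref{T31} hold for these criteria. Suppose further that $p/n\to c_1\in(0,\infty)$, $p/T\to c_2\in(0,1)$, and that $q$ and the spikes are fixed with
\[
\lambda_q>\sigma^2\big(1+\sqrt{c_1+c_2-c_1c_2}\big)/(1-c_2).
\]
If $\alpha\to0$ and $\log(1/\alpha)=o(n)$, then $\PP(\hat q^{IRF}=q)\to1$.
\end{theorem}

\textbf{Arbitrary covariance matrices}\quad A false valley can also arise between equal spikes, or at any index with $\lambda_i=\lambda_{i+1}$. The classical test of such an equality keeps $p$ fixed (Anderson, 1963). We control these valleys in every dimension for circular complex Gaussian observations $z_1,\dots,z_n$ with any covariance $\Sigma>0$. Real observations $y_1,\dots,y_{2n}$ can be brought to this form by the pairing $z_t=(y_{2t-1}+\mathrm iy_{2t})/\sqrt2$, which preserves $\Sigma$ and halves the sample size.

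Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $\Sigma$, and let $x_k$ be the nonzero eigenvalues of $n^{-1}\sum_tz_tz_t^*$. With the notation (\ref{coords}), put for $\tau\ge0$
\[
w_\tau(u)=u\,\frac{\sinh(n\tau u)}{n\tau}\prod_{l\le m,\ l\ne i,i+1}(d_l^2-u^2)_+,\qquad
\pi_i^{\mathbb C}(\tau)=\frac{\int_s^\infty w_\tau(u)\,du}{\int_0^\infty w_\tau(u)\,du},
\]
where $\sinh(n\tau u)/(n\tau)$ means $u$ at $\tau=0$.

\begin{theorem}\label{T44}
Let $i\le m-2$ and $\tau_i=1/\lambda_{i+1}-1/\lambda_i$. For all $n$, $p$, $\Sigma$ and $0\le a\le1$, we have $\PP\{\pi_i^{\mathbb C}(\tau_i)\le a\}\le a$. If $\lambda_i=\lambda_{i+1}$, then
\[
\PP(r_i\le t)\le1-\tfrac52(1+2t)^{-3}+\tfrac32(1+2t)^{-5}\le30t^2 .
\]
\end{theorem}

\begin{remark}
By a union bound, with probability at least $1-\alpha$ every index with $\pi_i^{\mathbb C}(0)\le\alpha/\{i(i+1)\}$ has $\lambda_i>\lambda_{i+1}$. Since $w_{\tau'}/w_\tau$ is increasing for $\tau'>\tau$, the function $\pi_i^{\mathbb C}$ is nondecreasing. Inverting it gives a lower confidence bound for $\tau_i$, with all the other population eigenvalues unknown.
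\end{remark}

\section{Concluding remarks}

In Gaussian spiked models, eigenvalue repulsion already limits the depth of false valleys, so the ridge, the scale estimate and the upper bound on the order can all be removed. The proofs use exact Gaussian densities, whereas the consistency theorem of Zeng and Zhu (2019) needs only convergence rates. We have not treated non-Gaussian data or auto-covariance matrices, and we report no simulations. It also remains open whether an analogue of Theorem~\ref{T44} holds for the real sample covariance matrix itself, without pairing.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}\small
\item Anderson, T. W. (1963). Asymptotic theory for principal component analysis. \emph{Ann. Math. Statist.} 34, 122--148.
\item Araki, H. and S. Yamagami (1981). An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81, 89--96.
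\item Atas, Y. Y., E. Bogomolny, O. Giraud and G. Roux (2013). Distribution of the ratio of consecutive level spacings in random matrix ensembles. \emph{Phys. Rev. Lett.} 110, 084101.
\item Bai, Z. and J. Yao (2008). Central limit theorems for eigenvalues in a spiked population model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 447--474.
\item Biane, P., P. Bougerol and N. O'Connell (2005). Littelmann paths and Brownian paths. \emph{Duke Math. J.} 130, 127--167.
\item Bloemendal, A. and B. Vir\'ag (2016). Limits of spiked random matrices II. \emph{Ann. Probab.} 44, 2726--2769.
\item Cavicchioli, M., M. Forni, M. Lippi and P. Zaffaroni (2016). Eigenvalue ratio estimators for the number of dynamic factors. RECent Working Paper 123.
\item Choi, Y., J. Taylor and R. Tibshirani (2017). Selecting the number of principal components: estimation of the true rank of a noisy matrix. \emph{Ann. Statist.} 45, 2590--2617.
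\item Ding, X. and F. Yang (2022). Tracy--Widom distribution for heterogeneous Gram matrices with applications in signal detection. \emph{IEEE Trans. Inform. Theory} 68, 6682--6715.
\item Hu, J., J. Zhang, J. Guo and J. Zhu (2020). Limiting laws and consistent estimation criteria for fixed and diverging number of spiked eigenvalues. arXiv:2012.08371.
\item Itzykson, C. and J.-B. Zuber (1980). The planar approximation. II. \emph{J. Math. Phys.} 21, 411--421.
\item James, A. T. (1969). Tests of equality of latent roots of the covariance matrix. In \emph{Multivariate Analysis II}, 205--218. Academic Press.
\item Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29, 295--327.
\item Ledoux, M. and B. Rider (2010). Small deviations for beta ensembles. \emph{Electron. J. Probab.} 15, 1319--1343.
\item Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
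\item Onatski, A. (2009). Testing hypotheses about the number of factors in large factor models. \emph{Econometrica} 77, 1447--1479.
\item Passemier, D. and J. Yao (2014). Estimation of the number of spikes, possibly equal, in the high-dimensional case. \emph{J. Multivariate Anal.} 127, 173--183.
\item Wang, Q. and J. Yao (2017). Extreme eigenvalues of large-dimensional spiked Fisher matrices with application. \emph{Ann. Statist.} 45, 415--460.
\item Zeng, Y. and L. Zhu (2019). Order determination for spiked models. arXiv:1910.14498.
\item Zeng, Y. and L. Zhu (2023). Order determination for spiked-type models with a divergent number of spikes. \emph{Comput. Statist. Data Anal.} 182, 107704.
\end{list}

\newpage
\begin{center}{\bf\large Supplementary Materials}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

We repeatedly use the likelihood-ratio ordering: multiplying a density on the line by a nonnegative nonincreasing function and renormalising gives a stochastically smaller law. We begin with a variance bound on the sphere.

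\begin{slemma}\label{sphere}
Let $Q\ge0$ be a quadratic form with a nontrivial kernel on a Euclidean space. Let $v$ have density proportional to $e^{-Q(v)}$ on the unit sphere. If a linear form $f$ satisfies $f^2\le AQ$ for a constant $A\ge0$, then $\EE f(v)^2\le\frac23A$.
\end{slemma}

\noindent{\bf Proof.}
Let $\phi$ be a uniform angle and $a\ge0$. Put $g_j=\EE\cos^{2j}\phi=\binom{2j}{j}4^{-j}$, so that $g_{j-1}-g_j=g_j/(2j-1)$. Expanding the exponential gives
\[
\EE\Big\{\Big(\frac23-a\sin^2\phi\Big)e^{a\cos^2\phi}\Big\}
=\sum_{j\ge0}\Big(\frac23-\frac{j}{2j-1}\Big)\frac{g_ja^j}{j!}
\ge\frac23-\frac a6+\frac{a^3}{288}.
\]
The right side is smallest at $a=4$, where it equals $2/9$. Hence $a\sin^2\phi$ has mean at most $2/3$ under the density proportional to $e^{-a\sin^2\phi}$.

Choose orthonormal coordinates with $Q=\sum_ja_jv_j^2$ and $a_0=0$. For $j\ne0$, condition on $v_0^2+v_j^2$ and on the remaining coordinates. The preceding bound, with $a=a_j(v_0^2+v_j^2)$, gives $a_j\EE v_j^2\le2/3$. Write $f=\sum_jf_jv_j$. The hypothesis implies that $f_j=0$ when $a_j=0$, and that $\sum_{a_j>0}f_j^2/a_j\le A$. By sign symmetry, $\EE f(v)^2=\sum_jf_j^2\EE v_j^2\le\frac23A$. \hfill$\Box$

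\bigskip
\noindent{\bf Proof of Proposition~\ref{key}.}
We may assume $q\ge1$.

\emph{Step 1: reduction to $q+2$ coordinates.} Let $G$ be the $(q+2)\times q$ matrix formed by rows $1,\dots,q,i,i+1$ of $W$. By (A2), replacing $G$ by $HG$, with $H$ an independent Haar matrix in $O(q+2)$, preserves the law of $W$. Now condition on $W$. This writes $F$ as a mixture, with nonnegative weights that do not depend on $s$, of the functions
\[
F_G=\EE_H\exp\{\tr(X_0VV^\top)+x_i\|\xi\|^2+x_{i+1}\|\eta\|^2\}.
\]
Here $X_0=\diag(x_1,\dots,x_q)$, and $V$ consists of the first $q$ rows of $HG$. Also $\xi=G^\top u$ and $\eta=G^\top v$, where $u^\top,v^\top$ are the last two rows of $H$. It suffices to treat $F_G$ for a fixed $G$.

\emph{Step 2: polar decomposition.} The matrix $V$ is square, and
\[
B:=V^\top V=G^\top G-\xi\xi^\top-\eta\eta^\top .
\]
Thus $V=O_0B^{1/2}$ with $O_0\in O(q)$. Multiply $H$ on the left by $\diag(O_1,I_2)$, where $O_1$ is an independent Haar matrix in $O(q)$. This changes neither the law of $H$ nor $(u,v)$. It replaces $V$ by $OB^{1/2}$, where $O=O_1O_0$ is Haar and independent of $(u,v)$. With $Y=O^\top X_0O$, the trace in $F_G$ becomes $\tr(YB)$. Hence
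\begin{equation}\label{rep}
F_G=\EE\exp\{\tr(YG^\top G)-\xi^\top(Y-x_i)\xi-\eta^\top(Y-x_{i+1})\eta\},
\end{equation}
where $(u,v)$ is a uniform orthonormal pair in $\mathbb R^{q+2}$, independent of $Y$. Both $Y-x_i$ and $Y-x_{i+1}$ are positive definite. Write $\langle\cdot\rangle$ for expectation under the law of $(Y,u,v)$ tilted by the exponential in (\ref{rep}).

\emph{Step 3: the derivative in $s$.} Rotate $(u,v)$ to $(u\cos\phi+v\sin\phi,\,-u\sin\phi+v\cos\phi)$. This preserves the untilted law and the matrix $B$. At $\phi=0$, the derivative of $\xi^\top\eta$ is $\|\eta\|^2-\|\xi\|^2$, and that of the exponent in (\ref{rep}) is $4s\,\xi^\top\eta$. The untilted expectation of $\xi^\top\eta$ times the exponential does not depend on $\phi$. Differentiating it gives the second equality in
\begin{equation}\label{ward}
\frac{d}{ds}\log F_G=\langle\|\xi\|^2-\|\eta\|^2\rangle=4s\,\langle(\xi^\top\eta)^2\rangle .
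\end{equation}
In particular, $F_G$ is nondecreasing in $s$.

\emph{Step 4: two applications of Lemma~\ref{sphere}.} Under the tilted law, given $(Y,u)$, the vector $v$ has density proportional to $e^{-Q(v)}$ on the unit sphere of $u^\perp$, where
\[
Q(v)=v^\top G(Y-x_{i+1})G^\top v .
\]
The space $u^\perp$ has dimension $q+1$ and $Q$ has rank at most $q$, so $Q$ has a nontrivial kernel in $u^\perp$. By the Cauchy--Schwarz inequality, $(\xi^\top G^\top v)^2\le\{\xi^\top(Y-x_{i+1})^{-1}\xi\}\,Q(v)$. Let $o_k$ be a unit eigenvector of $Y$ for the eigenvalue $x_k$. The lemma gives
\[
\langle(\xi^\top\eta)^2\rangle\le\frac23\sum_{k=1}^q\frac{\langle(o_k^\top\xi)^2\rangle}{x_k-x_{i+1}} .
\]
Next condition on $(Y,v)$, and apply the lemma to $u$ with the form $u^\top G(Y-x_i)G^\top u$ on $v^\perp$. Since $(o_k^\top\xi)^2\le\xi^\top(Y-x_i)\xi/(x_k-x_i)$, we get $\langle(o_k^\top\xi)^2\rangle\le\frac23(x_k-x_i)^{-1}$. Substitution in (\ref{ward}) yields
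\[
\frac{d}{ds}\log F_G\le\frac{16}{9}\sum_{k=1}^q\frac{s}{d_k^2-s^2}
=-\frac89\,\frac{d}{ds}\sum_{k=1}^q\log(d_k^2-s^2).
\]
As $d_k^2-s^2=(x_k-x_i)(x_k-x_{i+1})$, the proposition follows. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Remark~\ref{half}.}
Take $m=3$, $q=1$, $i=2$, and $W$ uniform on the sphere of radius $\sqrt\theta$. At $s=0$, the variable $\rho=(W_2^2+W_3^2)/\theta$ has tilted density proportional to $(1-\rho)^{-1/2}e^{-\theta d_1\rho}$ on $(0,1)$. Watson's lemma gives, as $\theta\to\infty$,
\[
4\langle W_2^2W_3^2\rangle=\frac{\theta^2}{2}\langle\rho^2\rangle=\frac1{d_1^2}\Big\{1+\frac1{\theta d_1}+O(\theta^{-2})\Big\}.
\]
By (\ref{ward}), $F\cdot(d_1^2-s^2)^{1/2}$ is therefore increasing for small $s$ when $\theta$ is large. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma~\ref{L31}.}
For $1<e\le e'\le\infty$, the ratio $(1-y/e^2)_+/(1-y/e'^2)$ is nonincreasing on $[0,e'^2)$. By the likelihood-ratio ordering, $\pi_i$ is nondecreasing in each $e_{il}$. Setting $e_{il}=\infty$ for $l>i+2$ gives $\pi_i\le(1-e_{i,i+2}^{-2})^2=\psi(r_i)$, which is (i).

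Factor by factor, $h_i(1+y)\le h_i(1)h_i(y)$. Hence $\pi_i\le h_i(1)$, which gives (ii).

If $f$ is strictly increasing and concave, its chord slopes are nonincreasing. So, for $l\ge i+2$,
\[
\frac{f(x_{i+1})-f(x_l)}{f(x_i)-f(x_{i+1})}\ge\frac{x_{i+1}-x_l}{x_i-x_{i+1}} .
\]
No $e_{il}$ decreases, and (iii) follows. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorems~\ref{T21} and~\ref{T31} and Remark~\ref{sharp}.}
Fix $i$ with $q<i\le m-2$, and condition on $\bar x$ and the other $x_l$. The admissible values of $s$ form an interval with left endpoint $0$. The factor $x_i-x_{i+1}=2s$ is the Jacobian of $y=s^2$. Thus $y$ has conditional density proportional to $g(y)\prod_{l\ge i+2}(d_l^2-y)_+$, where
\begin{equation}\label{g}
g(s^2)=\omega(\bar x+s)\,\omega(\bar x-s)\cdot F(x)\prod_{k<i}(d_k^2-s^2)
\end{equation}
on the admissible interval and $g=0$ beyond it.

By (A1), $\omega(\bar x+s)\omega(\bar x-s)$ is even and log-concave in $s$, hence nonincreasing for $s>0$. The rest of (\ref{g}) is nonincreasing by Proposition~\ref{key}, because $q\le i-1$ and $8/9\le1$. So $s^2$ is stochastically smaller than the reference law with density proportional to $\prod_{l\ge i+2}(d_l^2-y)_+$. The survival function of this law is continuous, and its value at $s^2$ is $\pi_i$. This proves the conditional bound in Theorem~\ref{T31}.

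Since $\psi$ is increasing, Lemma~\ref{L31}(i) gives $\PP(r_i\le t)\le\PP\{\pi_i\le\psi(t)\}\le\psi(t)$. Further,
\[
\PP(\hat q^{RF}>q)\le\PP(\hat q^{IRF}>q)\le\sum_{i>q}\frac{\alpha}{i(i+1)}=\frac\alpha{q+1}.
\]
In the case of Remark~\ref{sharp}, $\omega$ is an exponential function, $g$ is constant on $(0,d_3^2)$, and $\pi_1=\psi(r_1)$. Hence $\psi(r_1)$ is exactly uniform. \hfill$\Box$

\bigskip
Theorem~\ref{T41} requires two lemmas on eigenvalue locations. In them $K^{-1}\le p/n\le K$, $\gamma=\sqrt{p/n}$, and $Z$ is a $p\times n$ standard Gaussian matrix. The constants $C,c>0$ depend only on $K$ and may change between lines. The first lemma combines a block reduction, as in Bloemendal and Vir\'ag (2016), with test vectors, as in Ledoux and Rider (2010).

\begin{slemma}\label{block}
Let $1\le\ell\le2+\gamma$, and let $k,L\ge1$ be integers with $4kL\le m$. Let $b\in\mathbb R^L$ be a unit vector with $0\le b_j\le\sqrt{3/L}$, and put $b_{L+1}=0$. Put $X=\diag(\sqrt\ell I_k,I_{p-k})Z$. For $t>0$, with probability at least $1-2\cdot9^ke^{-cnLt^2}$, the $k$th largest eigenvalue of $XX^\top/n$ is at least
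\begin{equation}\label{low}
(1+\gamma)^2+(\ell-1-\gamma)b_1^2-\gamma\sum_{j=1}^L(b_j-b_{j+1})^2-\frac{CkL}{n}-t .
\end{equation}
\end{slemma}

\noindent{\bf Proof.}
Let $U_1$ consist of the first $k$ coordinate vectors of $\mathbb R^p$. For $j=1,\dots,L$ in turn, let $V_jD_j$ be the polar decomposition of the part of $Z^\top U_j$ orthogonal to $V_1,\dots,V_{j-1}$. Then let $U_{j+1}E_j$ be that of the part of $ZV_j$ orthogonal to $U_1,\dots,U_j$. Each step reveals a fresh Gaussian block. Hence the symmetric matrices $D_j,E_j$ are independent. Each has the law of $(\Gamma^\top\Gamma)^{1/2}$ for a $\nu\times k$ standard Gaussian matrix $\Gamma$, with $\nu=n-(j-1)k$ for $D_j$ and $\nu=p-jk$ for $E_j$. Moreover, $U_j^\top ZV_j=D_j$, $U_{j+1}^\top ZV_j=E_j$, and all other blocks $U_l^\top ZV_j$ vanish.

Put $w=(\sqrt\ell b_1,\gamma b_1+b_2,\dots,\gamma b_L+b_{L+1})$ and $a=w/\|w\|$. Expanding the squares shows that $\|w\|^2$ is the sum of the first three terms of (\ref{low}). The matrices $\mathcal U=\sum_ja_jU_j$ and $\mathcal V=\sum_jb_jV_j$ have orthonormal columns. So the $k$th singular value of $X$ is at least the smallest eigenvalue of
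\[
N=\mathcal U^\top X\mathcal V=\sqrt\ell\,a_1b_1D_1+\sum_{j=2}^La_jb_jD_j+\sum_{j=1}^La_{j+1}b_jE_j .
\]
The coefficients here are nonnegative, their sum is at most $C$, and the sum of their squares is at most $C/L$.

By rotation invariance, $\EE(\Gamma^\top\Gamma)^{1/2}=\mu I_k$ for a scalar $\mu$. From $\sqrt y\ge1+(y-1)/2-(y-1)^2/2$ and $\EE\tr(\Gamma^\top\Gamma/\nu-I_k)^2=k(k+1)/\nu$, we get $\mu\ge\sqrt\nu\{1-(k+1)/(2\nu)\}$. Therefore
\[
\EE N/\sqrt n\ge(\|w\|-CkL/n)I_k .
\]
The map $\Gamma\mapsto(\Gamma^\top\Gamma)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm (Araki and Yamagami, 1981). For a unit vector $z$, the variable $z^\top Nz$ is thus a $C/\sqrt L$-Lipschitz function of independent standard Gaussians. Gaussian concentration and a $1/4$-net of size at most $9^k$ give
\[
\PP(\|N-\EE N\|>t\sqrt n)\le2\cdot9^ke^{-cnLt^2}.
\]
Finally, use $(\|w\|-e)_+^2\ge\|w\|^2-2\|w\|e$ for $e\ge0$ and $\|w\|\le C$, and rescale $t$. \hfill$\Box$

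\begin{slemma}\label{loc}
Consider the spiked population model with $\sigma^2=1$ and $q\ge1$. Let $0<\epsilon\le1$ and $n\epsilon^3\ge Cq$. Put $k_0=\lfloor n\epsilon^3/(8K)\rfloor$ and $\kappa=1/(16\sqrt K+8)$. With probability at least $1-Ce^{-cn\epsilon^3}$,
\[
\hat\lambda_{q+1}\le(1+\gamma)^2+\kappa\epsilon^2,\qquad\hat\lambda_{k_0}\ge(1+\gamma)^2-C\epsilon^2,
\]
and, if (\ref{sep}) holds, also $\hat\lambda_q\ge(1+\gamma)^2+2\kappa\epsilon^2$.
\end{slemma}

\noindent{\bf Proof.}
We may take $\Sigma$ diagonal. The $\hat\lambda_j$ are the nonzero eigenvalues of $Z^\top\Sigma Z/n$, so they are nondecreasing in $\Sigma$.

Since $\Sigma-I_p$ has rank $q$, we have $\hat\lambda_{q+1}\le\|Z\|^2/n$. Theorem~2 of Ledoux and Rider (2010) gives
\[
\PP\{\|Z\|^2/n\ge(1+\gamma)^2(1+t)\}\le Ce^{-cnt^{3/2}},\qquad0<t\le1 .
\]
This proves the first bound.

For the second, apply Lemma~\ref{block} with $\ell=1$, $k=k_0$, $L=\lceil1/\epsilon\rceil$ and $b_j=\sqrt{2/(L+1)}\sin\{\pi j/(L+1)\}$. Here $4kL\le n\epsilon^2/K\le m$, and
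\[
b_1^2+\sum_{j=1}^L(b_j-b_{j+1})^2=2-2\cos\frac{\pi}{L+1}\le\pi^2\epsilon^2 .
\]
Take $t$ to be a multiple of $\epsilon^2$ large enough to absorb the factor $9^k$.

For the third, take $\ell=1+\gamma+\epsilon$, $k=q$, $L=\lceil2\gamma/\epsilon\rceil$ and $b_j=(L+1-j)/\sqrt R$, where $R=\sum_{j\le L}j^2\in[L^3/3,L^3]$. The second and third terms of (\ref{low}) add up to
\[
\frac{\epsilon L^2-\gamma L}{R}\ge\frac{\epsilon}{2L}\ge4\kappa\epsilon^2 .
\]
Take $t=\kappa\epsilon^2$. If $n\epsilon^3/q$ exceeds a large enough constant, then $4qL\le m$, the term $CqL/n$ is at most $\kappa\epsilon^2$, and the factor $9^q$ is absorbed. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{T41}.}
(a) Let $u_1,\dots,u_m\in\mathbb R^p$ be the left singular vectors of the data matrix. In singular value coordinates, Lebesgue measure is proportional to $\prod_kx_k^{(|n-p|-1)/2}\prod_{k<l}(x_k-x_l)\,dx$ times the uniform measures on the two singular frames. Write $\Sigma^{-1}=\sigma^{-2}I_p-(2/n)\Lambda\Lambda^\top$ with $\Lambda$ of size $p\times q$. The Gaussian density is proportional to
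\[
\exp\Big(-\frac n{2\sigma^2}\sum_kx_k+\sum_kx_k\|\Lambda^\top u_k\|^2\Big).
\]
Integrating out the frames gives Model Feature~\ref{MF}, with $W=(u_1,\dots,u_m)^\top\Lambda$ for a uniform frame and $\omega(x)=x^{(|n-p|-1)/2}e^{-nx/(2\sigma^2)}$. This weight is log-concave because $n\ne p$.

(b) By scale invariance, let $\sigma^2=1$. On the event of Lemma~\ref{loc}, $\hat\delta_q\ge\kappa\epsilon^2$, and hence $e_{ql}\le C$ for $q+2\le l\le k_0$. If the constant in the hypothesis is large enough, then $q+2\le k_0/2$, and Lemma~\ref{L31}(ii) gives
\[
\pi_q\le e^{-cn\epsilon^3}\le\alpha/\{q(q+1)\}.
\]
So $\hat q^{IRF}\ge q$ on this event. Theorem~\ref{T31} bounds the probability of overestimation.

(c) Apply the first two bounds of Lemma~\ref{loc} with $Mn^{-1/3}$ in place of $\epsilon$, for arbitrarily large fixed $M$. For fixed $q$ they give
\begin{equation}\label{tight}
\hat\lambda_{q+1}-\hat\lambda_{q+3}=O_p(n^{-2/3}).
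\end{equation}
Also $\hat\delta_q\ge\kappa\epsilon^2$ with probability tending to one. Hence $\psi(\hat r_q)\le16\hat r_q^2=O_p\{(n\epsilon^3)^{-4/3}\}=o_p(\alpha)$. Theorem~\ref{T21} completes the proof. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{T42}.}
For large $n$, (\ref{sep}) holds with a fixed $\epsilon$. Thus $\hat\delta_q^{-1}=O_p(1)$, and $\hat r_q=O_p(n^{-2/3})$ by (\ref{tight}). By (\ref{main}),
\[
\PP\Big(\min_{q<i\le m-2}\hat r_i\le n^{-3/5}\Big)\le16mn^{-6/5}\to0 .
\]
For $i<q$ we use Bai and Yao (2008, Section~3). For real Gaussian data, the sample eigenvalues belonging to distinct supercritical spikes have distinct limits. Those belonging to one repeated spike, commonly centred and multiplied by $\sqrt n$, converge jointly to the eigenvalues of a nondegenerate Gaussian orthogonal matrix, which are almost surely distinct. Hence $\hat\delta_j^{-1}=O_p(n^{1/2})$ and $\hat\delta_j=O_p(1)$ for $j\le q$, so $\hat r_i^{-1}=O_p(n^{1/2})$ for $i<q$. With probability tending to one, $\hat r_q$ is therefore the only ratio below $n^{-3/5}$.

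Now take $i=q+1$ in (\ref{g}). The reference law is supported on $(0,d_{q+3}^2)$, and $d_{q+3}^2=O_p(n^{-4/3})$ by (\ref{tight}). Since $F$ is nondecreasing in $s$,
\[
1\ge\frac{g(y)}{g(0+)}\ge\Big(1-\frac y{\bar x^2}\Big)^{(|n-p|-1)/2}\prod_{k\le q}\Big(1-\frac y{d_k^2}\Big)_+=1-O_p(n^{-1/3})
\]
uniformly on this support. So the conditional law of $s^2$ is within $o_p(1)$ of the reference law in total variation. Under the reference law, $\pi_{q+1}$ is uniform. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{T43}.}
Multiply both samples by $\Sigma_2^{-1/2}$, and the first also by $1/\sigma$. Call the resulting data matrices $X$ and $Z$. Then $Z$ is standard Gaussian, and the columns of $X$ have inverse covariance $I_p-2\Lambda\Lambda^\top$ with $\Lambda$ of size $p\times q$. Put $A=XX^\top+ZZ^\top$. The matrix $A^{-1/2}XX^\top A^{-1/2}$ has the nonzero eigenvalues
\[
x_k=n\hat\lambda_k/(n\hat\lambda_k+T\sigma^2).
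\]
Let $u_k$ be the corresponding eigenvectors, with independent random signs.

When $\Lambda=0$, the matrix $A$, the vector $x$ and the frame $(u_k)$ are independent, and the frame is uniform. Moreover, $x$ has the density of Model Feature~\ref{MF} with $F=1$ and
\[
\omega(x)=x^{(|n-p|-1)/2}(1-x)^{(T-p-1)/2},\qquad0<x<1
\]
(Muirhead, 1982, Sections 3.3 and 10.4). This weight is log-concave. For general $\Lambda$, the likelihood ratio is proportional to
\[
\exp\tr(\Lambda^\top XX^\top\Lambda)=\exp\sum_kx_k\|\Lambda^\top A^{1/2}u_k\|^2 .
\]
So Model Feature~\ref{MF} holds with $W=(u_1,\dots,u_m)^\top A^{1/2}\Lambda$, where $A$ and the frame have their null laws. Here $F$ is finite because $x_k<1$ and $2\Lambda\Lambda^\top<I_p$. As $-1/\hat\lambda_k$ is a positive multiple of $1-1/x_k$, Lemma~\ref{L31}(iii) transfers the bounds.

Under the further assumptions, the empirical spectral distribution has a limit whose support has a positive right edge, $\hat\lambda_{q+1}$ converges to this edge, and $\hat\lambda_q$ has a strictly larger limit (Wang and Yao, 2017). Hence, with probability tending to one, the $e_{ql}$ computed from $-1/\hat\lambda_k$ are bounded by a constant for at least $cn$ indices $l$. Lemma~\ref{L31}(ii) then gives $\pi_q\le e^{-c'n}\le\alpha/\{q(q+1)\}$ for some $c'>0$ and large $n$. Together with the bound on overestimation, this proves consistency. \hfill$\Box$

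\bigskip
\noindent{\bf Proof of Theorem~\ref{T44}.}
Put $\theta_k=-n/\lambda_k$, so that $\theta_1\ge\cdots\ge\theta_p$ and $\beta:=\theta_i-\theta_{i+1}=n\tau_i$. Put $x_k=0$ for $m<k\le p$. In complex singular value coordinates, the density of $(x_1,\dots,x_m)$ is proportional to
\begin{equation}\label{cdens}
\Phi(x)\prod_{k\le m}x_k^{|n-p|}\prod_{k<l\le m}(x_k-x_l)^2,\qquad
\Phi(x)=\int_{U(p)}e^{\tr\{\diag(\theta)U\diag(x)U^*\}}\,dU .
\end{equation}
We claim that
\begin{equation}\label{cmono}
\Phi(x)\,\frac{\beta s}{\sinh(\beta s)}\prod_{l\le p,\ l\ne i,i+1}(d_l^2-s^2)\quad\text{is nonincreasing in }s .
\end{equation}
By continuity, it is enough to prove this when $\theta,x\in\mathbb R^p$ are both strictly decreasing.

We use two published formulas. The Harish-Chandra--Itzykson--Zuber formula (Itzykson and Zuber, 1980) states that $\Phi(x)\prod_{k<l\le p}(x_k-x_l)$ equals $\det(e^{\theta_kx_l})$ times a positive function of $\theta$. Next, let $B_1,\dots,B_p$ be independent Brownian motions with unit variance, starting points $x_k$ and drifts $\theta_k$. The event $\mathcal A$ that they never meet has probability $e^{-\theta^\top x}\det(e^{\theta_kx_l})$ (Biane, Bougerol and O'Connell, 2005, Section~5).

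Let $R=(B_i-B_{i+1})/2$ and $M=(B_i+B_{i+1})/2$. The event $\mathcal A_0$ that $R$ stays positive contains $\mathcal A$ and has probability $1-e^{-2\beta s}$. Also, $\theta^\top x-\beta s$ does not depend on $s$. It follows that the expression in (\ref{cmono}) equals $\PP(\mathcal A\mid\mathcal A_0)$ times a positive factor that does not depend on $s$.

Given $\mathcal A_0$, the process $R$ is a one-dimensional diffusion started at $s$. It is independent of $M$ and of the other $B_l$, whose laws do not depend on $s$. Two copies started at $s<s'$ can be kept ordered by running them independently until they meet and together afterwards. The only requirements in $\mathcal A$ that still involve $R$ are
\[
M+R<B_{i-1}\quad(\text{if }i>1),\qquad M-R>B_{i+2},
\]
at all times. Both become harder to satisfy as $R$ increases. This proves (\ref{cmono}).

If $p>n$, the factors with $l>m$ in (\ref{cmono}) multiply to $(x_ix_{i+1})^{p-n}$, which is exactly the power present in (\ref{cdens}). If $p\le n$, the factor $(x_ix_{i+1})^{n-p}$ in (\ref{cdens}) is itself nonincreasing in $s$. In both cases, the density of $s$ given $\bar x$ and the other eigenvalues is $w_{\tau_i}(s)$ times a nonincreasing function. The likelihood-ratio ordering gives the first assertion.

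If $\tau_i=0$, the same ordering shows that $s/d_{i+2}=(1+2r_i)^{-1}$ is stochastically smaller than the law with density $\frac{15}2u^2(1-u^2)$ on $(0,1)$. The tail of this law at $u_0=(1+2t)^{-1}$ is
\[
1-\tfrac52u_0^3+\tfrac32u_0^5\le\tfrac{15}2(1-u_0)^2\le30t^2 ,
\]
which is the second assertion. \hfill$\Box$

\end{document}
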